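# THE LEAST NUMBER OF MULTIPLIERS IN DECENTRALIZED CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

The saddle point theorem of Kuhn and Tucker [10] was carried over to general cone constraints by Hurwicz [8], and Moore [14] gave a systematic account of it for nondifferentiable problems with $n$ objectives and $p$ constraints. Its two halves do not meet. A saddle point is sufficient for a maximum if every objective has positive weight. A maximum yields a saddle point at which all these weights may vanish, and Slater's constraint qualification ensures only that one of them does not.

Much of the theorem's interest lies in how little communication it requires. If the problem is a sum of parts known to different people, each can check his own part from $n+p-1$ publicly announced numbers. Conditions that are both necessary and sufficient are now available, but they use whole sequences of multiplier vectors. Examples are facial reduction [2], lexicographic duality [13], the exact duals of semidefinite programming [17], [11], hierarchic prices [6], and sequential welfare weights [4]. These particular sequences must sometimes be long [19]. That leaves open whether an exact condition of some other kind could be as economical as a saddle point.

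The theory of message spaces supplies the language for this question. It shows that prices are minimal in classical economies [9], [15], [16], and that no finite list of numbers suffices under increasing returns [3]; see also [18]. We know of no corresponding result for concave problems in which prices fail.

This paper has two aims.

1.) We identify the least number of real parameters in an exact, regular, decentralized test of optimality with the dimension of an explicit set of "multiplier flags" (Section II). The lower bound covers all such tests, whether or not they involve a Lagrangian.

2.) We compute this number (Section III). With $r=n+p$, and with a constraint cone $Y$ satisfying the standing assumptions below, the results include the following.

| Data | Cone $Y$ | Least number |
|---|---|---|
| concave, $n=1$, Slater's condition | any | $p$ |
| affine, free variables | polyhedral | $r-1$ |
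| concave and analytic, on polyhedra | orthant | $\lfloor r^2/4\rfloor$ |
| concave | any | $\frac12(r-1)(r-2)+1$ |
| affine, free variables, $n=1$ | semidefinite, order $s\ge3$ | $\frac13(s^3-s)$ |

The third number is already needed for quadratic functions. If $n\ge2$, Slater's condition lowers neither the third nor the fourth. The last line implies that exact semidefinite theorems of the alternative which are affine in the data must, in the worst case, have the cubic size of the known ones. We also show that certifying Pareto optimality in concave exchange economies with $\ell\ge2$ goods and at least three consumers takes exactly $\frac12(\ell-1)(\ell-2)+1$ numbers.

All of these are worst-case counts for recognizing *every* optimum exactly. They are counted over and above the quantities in the proposed plan.

We now fix the notation. $E_r$ is Euclidean $r$-space, $E_r^+$ is its non-negative orthant, and $e^1,\dots,e^r$ are its coordinate vectors. For vectors, $x>y$ means $x\ge y$ and $x\ne y$. We write $x\ge_L0$ if $x=0$ or the first non-zero coordinate of $x$ is positive. A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities. The standard facts that we use about such sets are listed in Appendix (1).

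Throughout, $n\ge1$, $p\ge0$ and $r=n+p\ge2$. The cone $Y\subseteq E_p$ is closed, convex, pointed and semialgebraic, and has non-empty interior. We put
$$Z=E_n^+\times Y.$$
For a convex cone $F$, a function $h$ on a convex set is *$F$-concave* if each difference
$$h(\lambda x+(1-\lambda)x')-\lambda h(x)-(1-\lambda)h(x'),\qquad 0\le\lambda\le1,$$
belongs to $F$.

**DEFINITION 1:** A DIVISION is a triple $\langle X_i,h_i,\bar x_i\rangle$. Here $X_i$ is a convex subset of some Euclidean space, $h_i=\langle f_i,g_i\rangle:X_i\to E_n\times E_p$ is $Z$-concave, and $\bar x_i\in X_i$.

Fix $N\ge2$. Given $N$ divisions, define $h=\langle f,g\rangle$ on $X=X_1\times\dots\times X_N$ by $h(x)=\sum_ih_i(x_i)$. The divisions form a PLAN, $\pi$, if $g(\bar x)\in Y$. The plan is OPTIMAL if no $x\in X$ satisfies $g(x)\in Y$ and $f(x)>f(\bar x)$. It satisfies SLATER'S CONDITION if $g(x)\in\operatorname{int}(Y)$ for some $x\in X$.

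We consider three classes of plans:

1.) $\mathcal C$, the class of all plans;

2.) $\mathcal A$, where each $X_i$ is a polyhedron and $h_i$ is real-analytic on a neighborhood of $X_i$;

3.) $\mathcal L$, where each $X_i$ is a whole Euclidean space and $h_i$ is affine.

**DEFINITION 2:** A TEST consists of a separable metric space $\Omega$ of messages, and of rules assigning to each division a set $\mu_i\subseteq\Omega$ of messages that it accepts. The set $\mu_i$ may depend only on $\langle X_i,h_i,\bar x_i\rangle$ and on the public accounts $h_1(\bar x_1),\dots,h_N(\bar x_N)$. Write $\mu(\pi)=\bigcap_i\mu_i$.

The test is EXACT on a class $\mathcal P$ if, for $\pi\in\mathcal P$, the set $\mu(\pi)$ is non-empty precisely when $\pi$ is optimal.

Some continuity must be required, since interleaving digits packs any finite list of numbers into one. We use a variant of the threadedness conditions of [15] and [16]. A family of divisions indexed by $\theta$ is called *semialgebraic* if the graphs of $\langle\theta,x_i\rangle\mapsto h_i^\theta(x_i)$ and $\theta\mapsto\bar x_i^\theta$ are semialgebraic. The same term applies to families of plans.

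**DEFINITION 3:** An exact test on $\mathcal P$ is REGULAR if the following holds for every semialgebraic family of optimal plans $\pi_\theta\in\mathcal P$ indexed by an open cube: on some non-empty open subset of the cube, a message in $\mu(\pi_\theta)$ can be chosen continuously. We denote by $\delta(\mathcal P)$ the least topological dimension of $\Omega$ among regular exact tests on $\mathcal P$.

For a list $U=\langle u^1,\dots,u^k\rangle$ of vectors in $E_r$, called its *rows*, put
$$Uy=\langle u^1\cdot y,\dots,u^k\cdot y\rangle,\qquad L_j=\{y\mid u^1\cdot y=\dots=u^j\cdot y=0\},\qquad F_j=Z\cap L_j .$$
In particular, $L_0=E_r$ and $F_0=Z$.

**DEFINITION 4:** An orthonormal list $U$ of length $k\ge1$ is a MULTIPLIER FLAG if:

a.) $Uz\ge_L0$ for all $z\in Z$;

b.) none of $e^1,\dots,e^n$ lies in $L_k$, but at least one of them lies in $L_{k-1}$.

The flag is STRICT if $F_j\neq F_{j-1}$ for $j=1,\dots,k$. It is IRREDUCIBLE if the span of its rows contains no shorter multiplier flag. We denote the sets of all flags, of strict flags and of irreducible flags by $M$, $M_S$ and $M_I$.

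A row with $F_j=F_{j-1}$ can be deleted, so $M_I\subseteq M_S\subseteq M$. Each of these sets is a disjoint union, over $k\le r$, of semialgebraic sets.

Any list which satisfies (a), and has $Ue^c\ne0$ for all $c\le n$, can be *normalized* to a flag. One applies the Gram–Schmidt process, discards zero rows, and stops as soon as (b) holds. The flag so obtained lies in the span of the list and is no longer than the list.

## II. THE PRINCIPAL THEOREMS

Our first theorem supplies the tests. Its main assertion is known in substance, and the proof is the facial reduction argument of Borwein and Wolkowicz.¹ We give it in full because the type of flag determines the count.

**THEOREM 1:**

If $\pi\in\mathcal C$, then $\pi$ is optimal if and only if some $U\in M$ satisfies
$$U\langle0,g(\bar x)\rangle=0,\qquad U[h_i(x_i)-h_i(\bar x_i)]\le_L0\quad\text{for all }x_i\in X_i\text{ and all }i.\tag{1}$$
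One may take $U\in M_S$ if $\pi\in\mathcal A$, and $U\in M_I$ if $\pi\in\mathcal L$.

**PROOF:**

Put $H(x)=h(x)-\langle f(\bar x),0\rangle$, so that $H(\bar x)\in Z$. Since $h$ is a sum over the divisions, (1) is equivalent to
$$UH(x)\le_L0=UH(\bar x)\quad\text{for all }x\in X.\tag{2}$$

i.) Suppose $x$ improves on $\bar x$. Then $H(x)=\langle t,y\rangle$ with $t>0$ and $y\in Y$. By Definition 4,
$$UH(x)=\sum_{c\le n}t_c\,Ue^c+U\langle0,y\rangle$$
is lexicographically positive. Hence (2) implies optimality.

ii.) Suppose $\pi$ is optimal. We construct the rows in turn. Writing $X^j=\{x\in X\mid H(x)\in L_j\}$, we require of the $j$-th row that
$$u^j\cdot z\ge0\text{ on }F_{j-1},\qquad u^j\cdot H\le0\text{ on }X^{j-1},\qquad \bar x\in X^j .$$

Suppose $j\ge0$ rows have been found, and call their list $U_j$. Let $x,x'\in X^j$, let $x''=\lambda x+(1-\lambda)x'$, and put
$$z=H(x'')-\lambda H(x)-(1-\lambda)H(x')\in Z.$$
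Then $0\le_LU_jz=U_jH(x'')\le_L0$. Therefore $X^j$ is convex, and $H$ is $F_j$-concave on it.

If no $e^c$ with $c\le n$ lies in $L_j$, then $U_j$ is a flag satisfying (2), and we stop. Otherwise fix such an $e^c$. The set
$$B=H(X^j)-F_j\subseteq L_j$$
is convex and contains $0$. By optimality it contains no $\epsilon e^c$ with $\epsilon>0$. Hence some unit vector $u^{j+1}\in L_j$ is non-positive on $B$. This vector is non-negative on $F_j$ and non-positive on $H(X^j)$. It vanishes at $H(\bar x)$, which lies in both sets. The construction ends after at most $r$ steps.

iii.) Let $\pi\in\mathcal A$. We modify the step so that $X^j$ remains a polyhedron and $F_j$ decreases strictly.

Let $S$ be the span of $F_j$. Since $H$ is $F_j$-concave on $X^j$, its component in $L_j\cap S^\perp$ is affine there. Thus
$$Q=\{x\in X^j\mid H(x)\in S\}$$
is cut out of $X^j$ by affine equations. Apply the argument of (ii) to $H(Q)-F_j\subseteq S$. It gives a non-zero $v\in S$, non-negative on $F_j$, with $v\cdot H\le0=v\cdot H(\bar x)$ on $Q$.

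The function $v\cdot H$ is differentiable and concave on $X^j$, and all the constraints defining $Q$ are affine. Farkas' lemma, applied to the gradient at $\bar x$, therefore gives $w\in L_j\cap S^\perp$ with $(v+w)\cdot H\le0$ on $X^j$. Let $u^{j+1}$ be the unit vector in the direction of $v+w$. It does not vanish identically on $F_j$, so $F_{j+1}\ne F_j$.

Finally, the analytic function $u^{j+1}\cdot H$ vanishes on the convex set $X^{j+1}$. By analytic continuation along segments from a relative interior point of that set, it vanishes on $X^j\cap\operatorname{aff}(X^{j+1})$. So $X^{j+1}$ equals this intersection, which is a polyhedron.

iv.) If $\pi\in\mathcal L$, then (1) says only that $L_k$ contains $\langle0,g(\bar x)\rangle$ and the ranges of the linear parts of the $h_i$. This remains true for every flag in the span of $U$, and a shortest such flag is irreducible.

Q.E.D.

Our main theorem says that none of these three tests can be improved.

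**THEOREM 2:**

Under the standing assumptions,
$$\delta(\mathcal C)=\dim M,\qquad\delta(\mathcal A)=\dim M_S,\qquad\delta(\mathcal L)=\dim M_I .$$
Moreover:

1.) the first equality still holds if each $X_i$ is required to be a whole space and each $h_i$ to be of class $C^\rho$, for any fixed integer $\rho\ge1$;

2.) the second still holds if each $X_i$ is required to be a whole space and each $h_i$ to be a polynomial of degree at most two.

An example will show what is at work. Let $n=1$ and $Y=E_3^+$. Let a division choose $\langle a,\xi\rangle\in E_2\times E_1$, with
$$f_i=\xi-\theta^2\cdot a,\qquad g_i=\langle a_1,\ a_2,\ -\theta^1\cdot a-\xi^2\rangle,$$
where $\theta^1,\theta^2\in E_2$ have positive coordinates. Consider two such divisions, each proposing the origin.

If their vectors $\theta^1$ differ, an exchange of size $\epsilon$ creates slack of order $\epsilon$ in the third constraint. That slack buys a gain of order $\sqrt\epsilon$. If only their vectors $\theta^2$ differ, an exchange is directly profitable. If both agree, the plan is optimal. So a test must establish the equality of four numbers, although there are only three constraints.

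Lemma 1 makes this reasoning precise. It is the "uniqueness property" argument of Hurwicz [9] and of Mount and Reiter [15].

Call a division *centered* if $\bar x_i=0$ and $h_i(0)=0$. Given a family of centered divisions $D_\theta$, let $\pi(\theta,\theta')$ be the plan whose first two divisions are $D_\theta$ and $D_{\theta'}$, and whose other divisions have $X_i=E_1$, $h_i=0$ and $\bar x_i=0$.

**LEMMA 1:**

If:

1.) $D_\theta$, $\theta\in\Theta$, is a semialgebraic family of centered divisions,

2.) every $\pi(\theta,\theta')$ belongs to $\mathcal P$,

3.) $\pi(\theta,\theta')$ is optimal precisely when $\theta=\theta'$;

then $\delta(\mathcal P)\ge\dim\Theta$.

**PROOF OF LEMMA 1:**

All these plans have the same public accounts. A message accepted by every division at both $\pi(\theta,\theta)$ and $\pi(\theta',\theta')$ is therefore accepted by every division at $\pi(\theta,\theta')$. For an exact test, it follows that the sets $\mu(\pi(\theta,\theta))$ are pairwise disjoint.

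The set $\Theta$ contains a semialgebraic copy of an open cube of dimension $\dim\Theta$. Regularity gives a continuous selection on a smaller closed cube. This selection is injective, and hence embeds that cube in $\Omega$.

Q.E.D.

Call a centered division $\langle X,h,0\rangle$ *tight* for a flag $U$ of length $k$ if:

(T1) $Uh(x)\le_L0$ for all $x\in X$;

(T2) for each $j\le k$, every $v\in L_{j-1}$ which is non-positive on $h(X)\cap L_{j-1}$ is a non-negative multiple of $u^j$.

**LEMMA 2:**

If:

1.) $U\ne U'$ are flags of the same length $k$,

2.) for some $c\le n$, the first $k-1$ rows of both are orthogonal to $e^c$,

3.) $\langle X,h,0\rangle$ and $\langle X',h',0\rangle$ are tight for $U$ and $U'$, respectively;

then there are $x\in X$, $x'\in X'$ and $\epsilon>0$ with $h(x)+h'(x')-\epsilon e^c\in Z$.

**PROOF OF LEMMA 2:**

Let $j$ be the first index with $u^j\ne u'^j$. The two flags have the same subspace $L_{j-1}$, and it contains $e^c$. The set
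$$B=[h(X)+h'(X')-Z]\cap L_{j-1}$$
is convex. It contains $0$, $h(X)\cap L_{j-1}$ and $h'(X')\cap L_{j-1}$.

By (T2), a vector of $L_{j-1}$ which is non-positive on $B$ is a non-negative multiple of each of two distinct unit vectors. It is therefore zero. Thus $0$ is interior to $B$ relative to $L_{j-1}$, and $\epsilon e^c\in B$ for small $\epsilon>0$.

Q.E.D.

**LEMMA 3:** Every strict flag has a tight division which is quadratic on a whole space. Every flag has a tight division which is of class $C^\rho$ on a whole space. For flags of a given length, these divisions can be chosen to form semialgebraic families.

**PROOF OF LEMMA 3:**

The variables are $\langle a,\xi\rangle\in E_r\times E_k$, and we set $\xi_0=0$. Let $P_j$ be the orthogonal projection onto $L_j$.

i.) Let $U$ be strict. Choose $z^j\in F_{j-1}$ with $u^j\cdot z^j=1$, semialgebraically in $U$, and put
$$h(a,\xi)=P_ka+\sum_{j=1}^k(\xi_{j-1}-\xi_j^2)\,z^j.\tag{3}$$
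This function is $Z$-concave, because each $z^j$ lies in $Z$. If $\xi_1=\dots=\xi_{j-1}=0$, then $h\in L_{j-1}$ and $u^j\cdot h=-\xi_j^2$. This proves (T1).

For (T2), keep $\xi_1=\dots=\xi_{j-1}=0$, and suppose that $v\in L_{j-1}$ and $v\cdot h\le0$. The terms of $v\cdot h$ which are linear in the remaining variables must vanish. Hence $v$ is orthogonal to $L_k$ and to $z^{j+1},\dots,z^k$.

These span $L_j$, since $u^l\cdot z^m$ equals $0$ for $l<m$ and equals $1$ for $l=m$. Thus $v$ is a multiple of $u^j$, and the term in $\xi_j^2$ shows that the multiple is non-negative. Observe that this argument uses only small values of the variables, and does not use $z^j\in Z$.

ii.) Let $U$ be any flag. Since $Z$ has interior points, we may choose $z\in Z$ with $u^1\cdot z=1$, again semialgebraically. Put
$$\varphi(a,\xi)=\sum_{j=1}^k\big[\max(0,\ u^j\cdot P_1a-\xi_{j-1}+\xi_j^2)\big]^{\rho+1},\qquad h=P_1a-\varphi z.$$
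The function $\varphi$ is convex and of class $C^\rho$, so $h$ is $Z$-concave and of class $C^\rho$.

We have $u^1\cdot h=-\varphi\le0$. Where $\varphi=0$, the vector $y=h(a,\xi)$ satisfies
$$u^j\cdot y\le\xi_{j-1}-\xi_j^2\qquad(j=1,\dots,k).\tag{4}$$
If (4) holds and $y\in L_{j-1}$, we get successively $\xi_1=\dots=\xi_{j-1}=0$, and then $u^j\cdot y\le0$. So (4) implies $Uy\le_L0$, and (T1) follows.

If $v\cdot h\le0$ everywhere, differentiation at the origin gives $v\perp L_1$. Since $\varphi$ is somewhere positive, $v$ is a non-negative multiple of $u^1$. This is (T2) for $j=1$.

For $j\ge2$, take $\xi_1=\dots=\xi_{j-1}=0$ and
$$a=b+\sum_{l\ge j}(\xi_{l-1}-\xi_l^2)\,u^l,\qquad b\in L_k.\tag{5}$$
Then $\varphi=0$ and $h=a\in L_{j-1}$. The argument of (i), with $u^l$ in place of $z^l$, gives (T2).

Q.E.D.

**PROOF OF THEOREM 2:**

For the upper bounds, take $\Omega$ to be $M$, $M_S$ or $M_I$, and let each division accept the flags which satisfy its part of (1). The test is exact by Theorem 1. On a semialgebraic family of plans, (1) is a semialgebraic relation between $\theta$ and $U$. The test is therefore regular, by Appendix (1b).

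For the lower bounds on $\mathcal C$ and $\mathcal A$, cover $M$, or $M_S$, by the finitely many sets on which the $k$ and $c$ of Lemma 2 are fixed. Let $\Theta$ be one of these sets of greatest dimension, and use the divisions of Lemma 3. The plan $\pi(U,U)$ is optimal by (T1) and Theorem 1. For $U\ne U'$, the plan $\pi(U,U')$ is not optimal, by Lemma 2. Lemma 1 now gives the bounds, together with assertions (1) and (2) of the theorem.

For $\mathcal L$, let $\Theta$ consist of the irreducible flags of one length $k$, chosen so that $\dim\Theta=\dim M_I$. Use the divisions
$$h(a)=P_ka,\qquad a\in E_r.\tag{6}$$
Again $\pi(U,U)$ is optimal. Conversely, suppose $\pi(U,U')$ is optimal. Theorem 1 gives a flag whose rows are orthogonal to both $L_k$ and $L'_k$. This flag lies in the span of $U$ and in the span of $U'$. By irreducibility it has length $k$, so the two spans coincide. By Appendix (2), $U=U'$, and Lemma 1 applies.

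Q.E.D.

## III. THE GEOMETRY OF MULTIPLIER FLAGS AND THE ROLE OF SLATER'S CONDITION

It remains to compute the dimensions. We begin with two cases in which a single multiplier vector suffices.

**THEOREM 3:**

1.) If $Y$ is polyhedral, then $\delta(\mathcal L)=r-1$.

2.) If $n=1$, and $\mathcal P$ is the class of all plans satisfying Slater's condition, then $\delta(\mathcal P)=p$.

**PROOF:**

The flags of length one are irreducible, and they include all unit vectors interior to the dual cone of $Z$. They therefore form a set of dimension $r-1$.

i.) Let $Z$ be polyhedral and $U\in M$. For small $\epsilon>0$, the vector $\sum_j\epsilon^ju^j$ is non-negative on a finite set of generators of $Z$, and positive on $e^1,\dots,e^n$. So every irreducible flag has length one.

ii.) Under Slater's condition, the first row of a flag satisfying (2) cannot have the form $\langle0,w\rangle$, since $w\cdot g$ would be positive at a Slater point. With $n=1$, the flag thus has length one, and $\delta(\mathcal P)\le p$.

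For the reverse inequality, apply Lemma 1 to the divisions (6) with $k=1$. The resulting plans satisfy Slater's condition, because $L_1$ projects onto $E_p$.

Q.E.D.

With two or more objectives, the next lemma will show that our lower bounds survive Slater's condition.

**LEMMA 4:** Let $p\ge1$, and let a division be tight for $U$. If one of the first $n$ coordinates of $u^1$ is non-zero, then every plan containing this division, and otherwise made up of centered divisions, satisfies Slater's condition.

**PROOF:**

It is enough to show that the division's own function $g$ takes a value in $\operatorname{int}(Y)$. If it does not, the convex set $g(X)-Y$ misses $\operatorname{int}(Y)$. Separation gives $w\ne0$ with $w\cdot g\le0$ on $X$. By (T2), $\langle0,w\rangle$ is a multiple of $u^1$, contrary to the hypothesis.

Q.E.D.

**THEOREM 4:**

For every $Y$ satisfying the standing assumptions,
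$$\delta(\mathcal C)=\tfrac12(r-1)(r-2)+1 .$$
If $n\ge2$ and $p\ge1$, the same number is needed for the plans which are of class $C^\rho$ on whole spaces and satisfy Slater's condition.

**PROOF:**

In a flag of length $k$, the first $k-1$ rows are orthonormal vectors in one of the hyperplanes $(e^c)^\perp$. The last row is a unit vector orthogonal to them. Such lists form finitely many manifolds of dimension
$$d_k=\sum_{j=1}^{k-1}(r-1-j)+(r-k).\tag{7}$$
Since $d_{k+1}-d_k=r-k-2$, the greatest value is $d_{r-1}=\frac12(r-1)(r-2)+1$.

For $r=2$ this value is attained by the flags of length one. For $r\ge3$, take $k=r-1$ and $c=1$. Let $u^1=\langle0,w\rangle$, with $w$ interior to the dual cone of $E_{n-1}^+\times Y$. Then $F_1$ is the ray through $e^1$. Every continuation of the kind just described with $u^k\cdot e^1>0$ is a flag. These flags form a non-empty open subset of the manifold.

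If $n\ge2$, their first rows have a positive second coordinate. The last assertion therefore follows from Lemmas 1–4.

Q.E.D.

No finite degree of differentiability lowers this number. For ordinary inequality constraints, analyticity lowers it by a factor which tends to two.

**THEOREM 5:**

If $Y=E_p^+$, then
$$\delta(\mathcal A)=\lfloor r^2/4\rfloor .$$
If $n\ge2$ and $p\ge1$, the same number is needed for the plans which are quadratic on whole spaces and satisfy Slater's condition.

**PROOF:**

Let $U$ be strict, of length $k$. Each $F_j$ is a face of $E_r^+$. Put $I_j=\{l\mid e^l\notin F_j\}$. These sets increase strictly, so $|I_j|\le r-k+j$.

The rows $u^1,\dots,u^j$ vanish outside $I_j$. Given the sets $I_j$ and the earlier rows, $u^j$ therefore ranges in a sphere of dimension $|I_j|-j\le r-k$. Hence
$$\dim M_S\le\max_k\,k(r-k)=\lfloor r^2/4\rfloor .$$

For the converse, let $k=\lfloor r/2\rfloor$. Reorder the coordinates as $E_{r-k}\times E_k$, so that the last one is an objective. If $n\ge2$, let the first one be an objective as well.

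For each $k\times(r-k)$ matrix $\theta$ with positive entries, the rows of the matrix $[\,\theta\ \ I\,]$ normalize to a strict flag of length $k$. The span of this flag determines $\theta$, so these flags form a set of dimension $k(r-k)$. Their first rows have a positive first coordinate. The last assertion again follows from Lemmas 1–4.

Q.E.D.

We turn to semidefinite constraints, where even affine data need many multipliers. Put $T(a)=a(a+1)/2$. For $p=T(s)$, identify $E_p$ with the symmetric $s\times s$ matrices under the trace inner product.

**THEOREM 6:**

If:

1.) $n=1$,

2.) $Y$ is the cone of positive semidefinite matrices of order $s\ge3$;

then
$$\delta(\mathcal L)=\frac{s^3-s}{3},\qquad\delta(\mathcal A)=\frac{s^3-s}{3}+\frac{s(s-1)}2+1 .$$

**PROOF:**

i.) A strict flag has rows $\langle0,W_1\rangle,\dots,\langle0,W_{k-1}\rangle,\langle t,W_k\rangle$, with $t>0$. Regard the $W_j$ as bilinear forms, and put $R_0=E_s$. Condition (a) of Definition 4 says that each $W_j$ is positive semidefinite on $R_{j-1}$, where $R_j$ denotes the null space of the restriction of $W_j$ to $R_{j-1}$. With $s_j=\dim R_j$, strictness says that
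$$s=s_0>s_1>\dots>s_{k-1}\ge s_k\ge0 .$$

Fix these integers and the first $j-1$ rows. The semidefinite forms of nullity $s_j$ have codimension $T(s_j)$ among all forms on $R_{j-1}$. So, before normalization, $W_j$ ranges over a set of dimension $p-T(s_j)$. The last row has one further parameter, $t$.

The set of admissible rows is invariant under positive scaling and under addition of multiples of earlier rows, and it misses the span of those rows. Normalization thus removes $j$ dimensions. The flags of the given type consequently form a set of dimension
$$1+\sum_{j=1}^k\,[\,p-T(s_j)-j\,].\tag{8}$$
We shall also use the identity $\sum_{j=1}^s[p-T(j)]=(s^3-s)/3$.

ii.) For a given $k\le s+1$, the quantity (8) is greatest when $s_k=0$ and $s_j=k-1-j$ for $j<k$. It then equals
$$1+\sum_{j=1}^k[\,p-T(j-1)-1\,].$$
The summands are non-negative for $j\le s$, and the summand for $j=s+1$ is negative. Taking $k=s$ gives the stated value of $\dim M_S$.

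iii.) Let $U$ be irreducible. If $k=1$, then (8) is at most $p$, and $p\le(s^3-s)/3$ because $s\ge3$.

If $k\ge2$, then $s_k\ge1$. For otherwise $W_k$ is positive definite on $R_{k-1}$, so that $W_k+\lambda W_{k-1}$ is positive definite on $R_{k-2}$ for large $\lambda$. The last two rows could then be replaced by the single row $u^k+\lambda u^{k-1}$.

It follows that $s_j\ge k-j$ for $j<k$, and that $k\le s$. So (8) is at most
$$\sum_{j=1}^k[\,p-T(j)\,]\le\frac{s^3-s}3 .$$
Equality holds for the type with $k=s$, $s_j=s-j$ for $j<s$, and $s_s=1$.

iv.) We show that the irreducible flags of this type have full dimension. For $j<s$, let $b_j$ be a unit vector in $R_{j-1}$ orthogonal to $R_j$. Let $b_s$ span $R_{s-1}=R_s$. Impose the conditions
$$W_j(b_{j-1},b_s)\ne0\qquad(j=2,\dots,s).\tag{9}$$
This entry of $W_j$ is otherwise unrestricted, since $b_{j-1}\notin R_{j-1}$. The same entry of each earlier $W_l$ is zero, since $b_{j-1}\in R_{l-1}$ and $b_s\in R_l$. Hence (9) is unaffected by normalization, and it does not lower the dimension.

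Suppose that $W=\sum_{l\le J}c_lW_l$, with $c_J\ne0$, is positive semidefinite on $R_{j-1}$. We claim that $J\le j$. Since $W(b_s,b_s)=0$, semidefiniteness gives $W(b,b_s)=0$ for all $b\in R_{j-1}$. But if $J>j$, then $b_{J-1}\in R_{j-1}$, while
$$W(b_{J-1},b_s)=c_JW_J(b_{J-1},b_s)\ne0 .$$
This proves the claim.

Now let $V$ be a shortest flag in the span of $U$; it is strict. Let $j<s$, and suppose that the first $j-1$ rows of $V$ have zero objective coordinate and produce $R_{j-1}$. By the claim, its $j$-th row is a combination of $u^1,\dots,u^j$. That row has zero objective coordinate, so it is not the last. Its restriction to $R_{j-1}$ is a multiple of that of $W_j$, and is non-zero by strictness, so it produces $R_j$.

By induction, $V$ has at least $s$ rows. Thus $U$ is irreducible.

Q.E.D.

The same family of flags bounds the size of theorems of the alternative, in which no divisions appear. For symmetric $s\times s$ matrices $A=\langle A_0,\dots,A_m\rangle$, call $A$ *infeasible* if $A_0+\sum_ix_iA_i$ is positive semidefinite for no $x\in E_m$. In the next statement, $\alpha$ is the number of variables of the alternative system, and $\beta$ is the number of scalar expressions through which the data enter it.

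**COROLLARY:**

If:

1.) $s\ge3$ and $m\ge s^2$,

2.) $S\subseteq E_\alpha\times E_\beta$ is semialgebraic,

3.) $\Phi(A,\zeta)\in E_\beta$ is semialgebraic, and is affine in $A$ for each $\zeta\in E_\alpha$,

4.) $A$ is infeasible precisely when $\langle\zeta,\Phi(A,\zeta)\rangle\in S$ for some $\zeta$;

then $\alpha+\beta\ge(s^3-s)/3$.

**PROOF:**

Let $U$ range over the irreducible flags found in part (iv) above. The subspace $L_s$ is not orthogonal to $e^1$, since otherwise $e^1$ would be a flag of length one in the span of $U$. So we may choose, semialgebraically in $U$, a basis
$$\langle1,B\rangle,\ \langle0,D_1\rangle,\ \dots,\ \langle0,D_{p-s}\rangle$$
of $L_s$. For two such flags $U$ and $U'$, consider the matrices
$$B+t(B'-B)+\sum_ix_iD_i+\sum_ix'_iD'_i .$$
This expression has $s^2-s+1\le m$ variables. After padding with zero matrices, its list of coefficients has the form $A^1(U)+A^2(U')$.

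Its values are exactly the matrices $W$ with $\langle1,W\rangle\in L_s+L'_s$. By the last paragraph of the proof of Theorem 2, it is infeasible precisely when $U=U'$.

Choose $\zeta(U)$, semialgebraically, to satisfy hypothesis 4 for $A^1(U)+A^2(U)$. Consider the map
$$U\mapsto\big\langle\zeta(U),\ \Phi(A^1(U),\zeta(U))\big\rangle\in E_{\alpha+\beta}.$$
Suppose it takes the same value at $U$ and $U'$, with first component $\zeta$. Since $\Phi$ is affine in $A$,
$$\Phi(A^1(U)+A^2(U'),\zeta)=\Phi(A^1(U')+A^2(U'),\zeta).$$
Thus $A^1(U)+A^2(U')$ is infeasible, and $U=U'$. The map is therefore a semialgebraic injection of a set of dimension $(s^3-s)/3$ into $E_{\alpha+\beta}$.

Q.E.D.

For $m=s^2$, the order $s^3$ is attained. One takes $\zeta$ to be a strict flag, and $\Phi$ to list the inner products of its rows with $\langle1,A_0\rangle$ and the $\langle0,A_i\rangle$, all of which are required to vanish. Ramana's construction [17], in its form with $O(s)$ blocks [12], attains the same order with a semidefinite system. The corollary shows that this order cannot be lowered while the data enter affinely, even if convexity is given up.

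We close with the second welfare theorem, in which a single price vector fails in Arrow's exceptional case [1].

An *exchange plan* consists of continuous, concave, non-decreasing utility functions $\phi_i$ on $E_\ell^+$, and of bundles $\bar x_i\in E_\ell^+$. It is *optimal* if no allocation with $\sum x_i\le\sum\bar x_i$ makes someone better off and no one worse off. Definitions 2 and 3, and Lemma 1, carry over, with $\phi_i$ private and the allocation $\bar x$ public.

**THEOREM 7:**

If $\mathcal E$ is the class of exchange plans with $\ell\ge2$ goods and $N\ge3$ consumers, then
$$\delta(\mathcal E)=\tfrac12(\ell-1)(\ell-2)+1 .$$

**PROOF:**

We use the earlier notation with $Z=E_\ell^+$ and $n=r=\ell$.

i.) As messages, take the empty list, and the orthonormal lists $U$ which satisfy (a) of Definition 4 and have a coordinate vector in $L_{k-1}$. By (7), their dimension is at most the stated number.

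Let $G_i=\{x\mid\phi_i(x)\ge\phi_i(\bar x_i)\}$. Consumer $i$ accepts $U$ if $U(x-\bar x_i)\ge_L0$ on $G_i$, with $U(x-\bar x_i)\neq0$ whenever $\phi_i(x)>\phi_i(\bar x_i)$. Summing over the consumers shows that unanimous acceptance implies optimality.

Conversely, let the plan be optimal. Suppose we have a list $U_j$ of $j\ge0$ rows which is lexicographically non-negative on $Z$ and on each $G_i-\bar x_i$. If some consumer $i$ rejects it, there is a bundle $x$ with $\phi_i(x)>\phi_i(\bar x_i)$ and $d=x-\bar x_i\in L_j$.

By monotonicity, $x\neq0$. By continuity, $(1-\epsilon)x\in G_i$ for small $\epsilon>0$, so that $-U_jx\ge_L0$. Hence $x\in F_j$. Being a non-zero face of the orthant, $F_j$ contains a coordinate vector.

The convex set
$$B=F_j+\sum_l\,[(G_l-\bar x_l)\cap L_j]$$
contains $0$. It contains no $-\epsilon d$ with $\epsilon>0$. Indeed, given a representation of $-\epsilon d$, average the corresponding allocation with the one that gives $x$ to $i$ and $\bar x_l$ to each other consumer $l$. With weights in the ratio $1:\epsilon$, the average would be a feasible improvement.

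So some unit vector $u^{j+1}\in L_j$ is non-negative on $B$, and hence on each of its summands. After at most $\ell$ steps we reach a message that everyone accepts. The test is regular by Appendix (1b).

ii.) For the lower bound, let $\Theta$ be the set of flags of length $\ell-1$ with $e^1\in L_{\ell-2}$. By the proof of Theorem 4, it has the stated dimension.

For $U\in\Theta$, let $C_U$ be the set of all $y$ with $\|y\|\le1$ which satisfy (4) for some $\xi$. This set is compact and convex. With the identity function it forms a division which is tight for $U$: (T1) follows from (4), and (T2) follows from the points (5) with $b$ and $\xi$ small.

Let $\mathbf 1=\langle1,\dots,1\rangle$. Give each of the first two consumers the bundle $\mathbf 1$, and give them the utilities $\phi_U$ and $\phi_{U'}$, where
$$\phi_U(x)=\max_{y\in C_U}\ \min_l\,(x_l-1+y_l).$$
These functions are continuous, concave and non-decreasing, and they form a semialgebraic family. Also $\phi_U(\mathbf 1)=0$, because $0\in C_U$, $u^1>0$ and $u^1\cdot y\le0$ on $C_U$. Every other consumer holds the zero bundle, and his utility is the amount of the first good.

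Let $U=U'$, and consider a feasible allocation which harms no one. For $i=1,2$ we have $x_i\ge\mathbf 1-y_i$ with $y_i\in C_U$. If consumer $i$ gains, $y_i$ can be chosen so that this inequality is strict in every coordinate.

Feasibility gives $y_1+y_2\ge0$, while $U(y_1+y_2)\le_L0$. Hence $y_1+y_2=0$. It follows that $x_i=\mathbf 1-y_i$ for $i=1,2$, and that the other consumers receive nothing. No one gains, so the plan is optimal.

If $U\ne U'$, Lemma 2 gives $y\in C_U$ and $y'\in C_{U'}$ with $y+y'\ge\epsilon e^1$. Giving $\mathbf 1-y$, $\mathbf 1-y'$ and $\epsilon e^1$ to the first three consumers is an improvement. The public allocation is the same in all these plans, so Lemma 1 completes the proof.

Q.E.D.

Thus, with four or more goods and three or more consumers, no regular test with only as many parameters as there are relative prices recognizes exactly the Pareto optima of these economies.²

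## APPENDIX

**1.) SEMIALGEBRAIC SETS AND DIMENSION.** We have used the following standard facts; see [5] and [7].

a.) A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.

b.) A semialgebraic correspondence with non-empty values has a semialgebraic selection. A semialgebraic function on an open cube is continuous on some non-empty open subset.

c.) A semialgebraic set of dimension $d$ has topological dimension $d$, and contains a semialgebraically homeomorphic copy of the open $d$-cube. A separable metric space containing a $d$-cube has dimension at least $d$.

d.) Semialgebraic injections preserve dimension. If all fibers of a semialgebraic surjection have dimension $e$, the dimension of its domain exceeds that of its image by $e$. The dimension of a finite union of semialgebraic sets is the greatest of their dimensions.

**2.) AN IRREDUCIBLE FLAG IS DETERMINED BY ITS SPAN.** Let $U\ne U'$ be flags with the same span. We show that $U$ is not irreducible.

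**PROOF:**

Let $j$ be the first index with $u^j\ne u'^j$. Both rows are non-negative on $F_{j-1}$, and
$$u'^j=\sum_{l=j}^Jc_lu^l,\qquad c_J\ne0 .$$
If $J=j$, then $u'^j=-u^j$. So $u^j$ vanishes on $F_{j-1}$, and $U$ is not even strict.

If $J>j$, form a list $V$ from $U$ by replacing $u^j$ with $u^j+u'^j$ and deleting $u^J$. On $F_{j-1}$ the new row is non-negative, and it vanishes only where both $u^j$ and $u'^j$ vanish. If $u^{j+1},\dots,u^{J-1}$ also vanish at such a point, then so does $u^J$.

Hence, for $z\in Z$, we have $Vz\ge_L0$, and $Vz=0$ implies $Uz=0$. So $V$ normalizes to a shorter flag in the span of $U$.

Q.E.D.

## FOOTNOTES

¹ See [2], and [13] and [4] for vector objectives. A flag of length one satisfying (1) gives a Generalized Proper Saddle Point in the sense of [14]. The chain of squares in (3) and (4) is a familiar source of long reduction sequences; compare [19]. What is claimed as new here is the minimality asserted in Theorem 2, the exact counts in Theorems 4–7, and the corollary to Theorem 6.

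² The messages in part (i) of the proof are hierarchic prices of the kind studied in [6]. Theorem 7 does not conflict with the minimality of the competitive mechanism in [9] and [15]. Those results concern economies in which competitive equilibria exist, and mechanisms which need only select some optimum.
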